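# Double Auctions: The Comparison Complexity of Automated Checkers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A double auction with dynamic pricing must output a fair matching of maximum volume. Garg, Raja, Sarswat and Singh showed that this can be checked by rerunning the auction and comparing the total traded quantity of each order. We determine how far such a checker can be improved when prices are accessed only through comparisons and the reported trades are promised to form a matching.

Suppose that an error-free checker for $n$ orders knows the totals and may adaptively read $s$ transactions. We prove that the optimal worst-case number of comparisons is $\max\{n-s,\,n/2\}\log_2 n$, up to an additive $O(n\log\log n)$. For $s=0$ the error is $O(n)$, so the totals alone save only linearly many comparisons over rerunning the auction. If all transactions are read, then $c\log_2c+O(n)$ comparisons suffice, where $c$ is the number of components of the trade graph. This is optimal for every fixed pattern of trades, apart from three degenerate cases. On some markets with few sellers, reading the transactions lowers the cost from $\Theta(n\log n)$ to $O(n)$. Our main tool is an inequality for linear extensions of posets.

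## 1 Introduction

A regulator who audits an exchange holds two records: the order-book, which lists the requests of the traders, and the trade-book, which lists the transactions. Garg, Raja, Sarswat and Singh [5] gave a formally verified method for such audits. Their uniqueness theorems show that the correctness of a matching depends only on the total traded quantity of each order. Their checker therefore recomputes these totals with a verified program and ignores who traded with whom.

In this paper, we ask what is lost by ignoring this information. For maximum matchings, we show that an error-free checker that sees only the totals is essentially as expensive as the auction itself. Each transaction that it reads then saves $(1+o(1))\log n$ comparisons in the worst case, until half of the cost is gone. On particular trade-books, the saving can be an unbounded factor.

We begin with a short account of the checking problem. Throughout, $n$ is the number of orders and logarithms are to base 2.

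### 1.1 Overview of Automated Checkers

Two kinds of double auctions are treated in [5]. The first asks for a fair matching of largest volume at a single price. Such a matching can be computed in linear time [6], so rerunning the auction is already cheap. The second, which is our subject, allows different prices and asks for a fair matching of maximum volume. The algorithm $\mathsf{MM}$ of [5] finds one by sorting the bids and the asks.

A checker receives an order-book and a matching $M$ over it, and decides whether $M$ is fair and maximum. It knows the total traded quantity of every order, and it learns the rest through two operations.

- **Lookup:** read one transaction of a chosen order.
- **Comparison:** compare two prices.

A *$\delta$-checker* is a randomized checker that distinguishes correct from incorrect matchings with advantage $\delta$. An error-free checker has $\delta=1$, and error probability $\varepsilon<1/2$ gives $\delta=1-2\varepsilon$. The *cost* of a checker is its worst-case expected number of comparisons.

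The *trade graph* of a set $R\subseteq M$ has all the traded orders as vertices and the transactions in $R$ as edges.

### 1.2 Our Contributions

All results are in the model above, which Section 2 makes precise. The constants hidden by $O(\cdot)$ are absolute.

- **A checker that uses the pairing.** Instead of sorting the orders, it is enough to sort the components of the trade graph.

  **Theorem 1 (Correctness of $\mathsf{Check}$).** *Given the totals of a matching $M$ and any $R\subseteq M$, the deterministic procedure $\mathsf{Check}$ decides whether $M$ is fair and maximum with at most $c\log c+O(n)$ comparisons, where $c$ is the number of components of the trade graph of $R$.*

- **Optimality on every trade-book.** The *skeleton* of an instance is all of its data except the prices. Three kinds of skeletons, which we call *degenerate*, leave at most the fairness test to be done. On all others, $\mathsf{Check}$ is optimal up to $O(n)$ comparisons.

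  **Theorem 2 (Fixed Skeletons).** *Fix a skeleton whose full trade graph has $c$ components. If it is degenerate, $O(n)$ comparisons suffice. Otherwise, every $\delta$-checker for the instances with this skeleton has cost at least $\delta c\log c-O(c)$, even if it knows the skeleton in advance.*

- **The trade-off between reading and comparing.** This is our main result. The lower bound allows lookups and comparisons to be interleaved adaptively.

  **Theorem 3 (Trade-off).** *Consider instances with at most $n$ orders and checkers that make at most $s$ lookups, where $0\le s\le n/2$.*

  *(a) There is a deterministic error-free checker of cost at most $(n-s)\log n+O(n)$.*

  *(b) Every $\delta$-checker has cost at least*
  $$(\delta n-s)\log n-4s\log\log n-O(n),$$
  *even if all quantities are 1 and all limit prices are distinct.*

  Theorem 2, applied to $\lfloor n/2\rfloor-1$ disjoint unit trades together with an untraded bid and an untraded ask, gives the lower bound $(n/2)\log n-O(n)$ for error-free checkers with any number of lookups. Hence, for every $s\geq0$, the optimal error-free cost is $\max\{n-s,n/2\}\log n$ up to an additive $O(n\log\log n)$.

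- **Optimality of $\mathsf{MM}$.** The algorithm $\mathsf{MM}$ can be implemented with $n\log n+O(n)$ comparisons. The leading constant cannot be improved, even if fairness is dropped and the algorithm is allowed to fail almost always.

  **Theorem 4 (Computing a Maximum Matching).** *There is a constant $C'$ with the following property. For every even $n\ge10$, there is a distribution on order-domains with $n$ unit-quantity orders on which every randomized algorithm that makes at most $n\log n-C'n$ comparisons outputs a maximum matching with probability at most $2^{-n}$.*

- **An unbounded separation.** In a market with few sellers, ignoring the pairing can cost a logarithmic factor.

  **Theorem 5 (Few Sellers).** *For infinitely many $n$, there is a family of instances with $O(n/\log n)$ asks and with unit-quantity bids on which every $\delta$-checker without lookups has cost at least $\delta n\log n-O(n\log\log n)$. On this family, $\mathsf{Check}$ with $R=M$ makes $O(n)$ comparisons.*

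We also show that an untrusted hint of $\log\log n\pm O(1)$ bits is necessary and sufficient to check every full trade-book with $O(n)$ comparisons (Corollary 6). Our proofs have not been formalized in a proof assistant.

### 1.3 Related Work

Niu and Parsons [9] studied maximum matchings and related their volume to demand and supply. The multi-unit framework, the algorithm $\mathsf{MM}$ and the checkers based on totals are from [5]. The general aim of checking an answer more cheaply than computing it goes back to Blum and Kannan [2].

The closest lower bound is due to Garg and Sarswat [6], who proved that computing a maximum matching needs $\Omega(n\log n)$ comparisons. One side of their hard instances is already sorted, so those instances can be solved with $(n/2)\log n+O(n)$ comparisons. Theorem 4 closes this gap. Our other lower bounds apply when the algorithm is also given a proposed solution, a setting that their reduction does not address.

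With the whole trade-book available, testing maximality is a question about a union of intervals. Fredman and Weide [4] proved an $\Omega(n\log n)$ bound for measuring such a union, so the order of growth in Theorem 2 is to be expected. The theorem supplies the exact constant, allows errors, and holds for each skeleton. Fixing the combinatorial structure and taking the worst case over the values is known as universal optimality. Van der Hoog, Rotenberg and Rutschmann [7] study it for element distinctness and set intersection.

Stockmeyer and Wong [11] obtained sharp comparison bounds for set intersection. In that problem, certifying that two interleaved sets are disjoint already sorts them. A maximum matching can be certified by comparisons that leave the sorted order almost undetermined, so Theorems 3 and 4 need a different argument. Ours uses Stanley's poset polytopes [10], which Kahn and Kim [8] applied to sorting under partial information.

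### Organization of the Paper

Section 2 contains the definitions, and Section 3 characterizes maximum matchings. Section 4 describes $\mathsf{Check}$ and proves Theorem 1. Section 5 introduces our hard instances and proves Theorem 2. Section 6 proves Theorem 3. Finally, Section 7 proves Theorems 4 and 5 and the result on hints.

## 2 Preliminaries

### 2.1 Orders and Matchings

We follow the terminology of [5]. An *order* $\omega$ has an id, a timestamp, a positive quantity $\mathsf{qty}(\omega)$ and a limit price $\mathsf{price}(\omega)$, all natural numbers. An *order-domain* $(B,A)$ consists of bids $B$ and asks $A$, with distinct ids and distinct timestamps.

A *transaction* consists of a bid $b$, an ask $a$, a positive integer quantity, and a price in $[\mathsf{price}(a),\mathsf{price}(b)]$. For a set $M$ of transactions, the *total* $\mathsf{Qty}(M,\omega)$ is the sum of the quantities of the transactions involving $\omega$. The set $M$ is a *matching* if $\mathsf{Qty}(M,\omega)\le\mathsf{qty}(\omega)$ for every $\omega$.

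An order is *traded* if its total is positive, and *unfilled* if its total is less than its quantity. It is *partial* if it is both. We write $\mathsf{Vol}$ for the sum of the quantities in a set of orders or transactions.

A bid with a higher price, or an ask with a lower price, is *more competitive*. Ties go to the earlier timestamp. A matching is *fair* if no unfilled order is more competitive than a traded order on the same side. It is *maximum* if no matching has larger volume.

### 2.2 Checkers

An *instance* is an order-domain together with a matching $M$ over it. It is *correct* if $M$ is fair and maximum. As in the uniqueness theorems of [5], we assume that $M$ is a matching. A checker that reads all of $M$ can test this assumption in linear time.

The checker is given the id, side, timestamp, quantity and total of every order. A *lookup* names an order and an index $j$. It returns the ids and quantity of that order's $j$-th transaction, or reports that there is none. A *comparison* returns $<$, $=$ or $>$ for two prices, each of which is a limit price or the price of a transaction that has been read. All other computation is free.

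For $0<\delta\le1$, a *$\delta$-checker* for a family of instances is a randomized algorithm whose acceptance probability on each correct instance exceeds that on each incorrect instance by at least $\delta$. Fixing its random bits gives a deterministic *strategy*. The sequence of answers received in a run is the *transcript*.

In all our hard instances, the price of a transaction is the limit price of its ask. We may therefore regard every comparison as being between two orders.

A skeleton is *degenerate* if at least one of the following holds.

1. There is no unfilled bid, or there is no unfilled ask.
2. Two orders on the same side are partial.
3. A partial bid and a partial ask lie in the same component of the trade graph of $M$.

## 3 The Demand-Supply Gap

We need the equality case of the demand-supply inequality [5, 9]. The fact is standard, and we include a proof in the form that we use.

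Let $p\in\mathbb N\cup\{\infty\}$. Write $B_{\ge p}$ for the bids priced at least $p$, and $A_{<p}$ for the asks priced below $p$. A transaction between $b$ and $a$ *straddles* $p$ if $\mathsf{price}(a)<p\le\mathsf{price}(b)$. We call $p$ a *cut* for $M$ if

- every unfilled bid is priced below $p$,
- every unfilled ask is priced at least $p$, and
- no transaction of $M$ straddles $p$.

**Lemma 1.** *A matching is maximum if and only if it has a cut.*

*Proof.* Every transaction has its bid in $B_{\ge p}$ or its ask in $A_{<p}$, and it has both exactly when it straddles $p$. Hence the gap
$$\mathsf{Vol}(B_{\ge p})+\mathsf{Vol}(A_{<p})-\mathsf{Vol}(M)$$
equals the unused quantity of the orders in $B_{\ge p}\cup A_{<p}$ plus the quantity that straddles $p$. The gap is nonnegative for every matching, and it is zero exactly when $p$ is a cut. So a matching with a cut is maximum.

Conversely, by the max-flow min-cut theorem, the maximum volume equals $\mathsf{Vol}(S)$ for some set $S$ of orders that meets every pair $(b,a)$ with $\mathsf{price}(a)\le\mathsf{price}(b)$. Let $p$ be the lowest price of an ask outside $S$, or $\infty$ if there is none. Then $S\supseteq B_{\ge p}\cup A_{<p}$. The gap of a maximum matching at $p$ is therefore zero. ∎

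## 4 The $\mathsf{Check}$ Algorithm

A component of a trade graph must lie entirely on one side of any cut. This lets us treat the component as a single object. For a component $K$, let $\mathsf{lo}(K)$ and $\mathsf{hi}(K)$ be its lowest and highest limit prices. Let $\mathsf{net}(K)$ be the sum of the totals of its asks minus the sum of the totals of its bids. These are the totals in $M$, even when only a subset $R$ has been read.

**Algorithm 1: The $\mathsf{Check}$ Algorithm**

```
function Check(Bids B, Asks A, totals of M, Transactions R)
    if M is not fair: reject
    β ← highest price of an unfilled bid   (−∞ if none)
    α ← lowest price of an unfilled ask    (+∞ if none)
    K_1, ..., K_c ← components of the trade graph of R, by increasing lo
    for j = 0, ..., c:
        H_j ← max{β, hi(K_1), ..., hi(K_j)}
        L_j ← min{α, lo(K_{j+1})}           (lo(K_{c+1}) = +∞)
        if H_j < L_j and net(K_1) + ... + net(K_j) = 0: accept
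    reject
```

*Proof of Theorem 1.* To test fairness, find the least competitive traded order on each side and verify that no more competitive order is unfilled. This takes $O(n)$ comparisons. By Lemma 1, it remains to show that the loop accepts exactly when $M$ has a cut.

If the bid of a transaction is priced below $p$, then so is its ask. Hence the quantity that straddles $p$ equals
$$\sum_{a\in A,\ \mathsf{price}(a)<p}\mathsf{Qty}(M,a)\;-\sum_{b\in B,\ \mathsf{price}(b)<p}\mathsf{Qty}(M,b).\tag{1}$$

Suppose that the loop accepts at $j$, and put $p=L_j$. Then $\beta<p\le\alpha$, and the traded orders priced below $p$ are exactly those in $K_1,\dots,K_j$. Thus (1) is zero, and $p$ is a cut.

Conversely, let $p$ be a cut. No transaction straddles $p$, so each component is priced entirely below $p$ or entirely at or above $p$. The components below $p$ form a prefix $K_1,\dots,K_j$. Then $H_j<p\le L_j$, and the sum of their $\mathsf{net}$ values is (1), which is zero. So the loop accepts.

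Merge sort orders the components with at most $c\log c$ comparisons. Everything else takes $O(n)$ comparisons, since $H_j$ is a running maximum. ∎

**Remark.** If orders can be accessed by id in constant time and arithmetic has unit cost, the running time is $O(n+|R|+c\log c)$. For $R=M$, each component contains a bid and an ask, so $c\le\min\{|A|,|B|\}$.

## 5 Lower Bounds for Fixed Skeletons

In this section, we price the components so that consecutive ones barely overlap. The resulting matching is not maximum, but a small local change makes it maximum. A checker has to rule out these changes.

### 5.1 Staircases

Fix a non-degenerate skeleton with $c\ge4$ components. Choose distinct components $K_0$ and $K_{c-1}$ so that $K_0$ contains the partial bid, if there is one, and $K_{c-1}$ contains the partial ask, if there is one. A *placement* numbers the other components $K_1,\dots,K_{c-2}$. Its *staircase* is the instance with the following prices.

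| Orders | Price |
|---|---|
| fully traded asks of $K_t$ | $4t$ |
| fully traded bids of $K_t$ | $4(t+1)+3$ |
| untraded bids | $3$ |
| the partial bid | $6$ |
| the partial ask | $4c-3$ |
| untraded asks | $4c$ |

*Site* $t$ consists of the orders priced in $[4t,4t+3]$. For $1\le t\le c-1$, these are the asks of $K_t$ and the bids of $K_{t-1}$. A run *inspects* a site if it compares an ask of that site with a bid of that site.

**Lemma 2.** *On every staircase, a $\delta$-checker inspects each site $t\in\{2,\dots,c-2\}$ with probability at least $\delta$.*

*Proof.* The staircase has no cut. An unfilled bid rules out every $p\le3$, and an unfilled ask rules out every $p>4c$. Any other $p$ lies in $[4i+2,4i+6]$ for some $0\le i\le c-1$, and then every transaction of $K_i$ straddles $p$. So the staircase is incorrect.

Now *flip* site $t$: give its asks price $4t+3$ and its bids price $4t$, and let the transaction prices follow the asks. The transactions still form a matching. It is fair, because the fully traded bids are priced at least $7$ and the fully traded asks at most $4c-4$.

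Moreover, $p=4t+3$ is a cut. The components $K_0,\dots,K_{t-1}$ and all unfilled bids are priced below $p$. The other components and all unfilled asks are priced at least $p$. So the flipped instance is correct.

The two instances have the same skeleton, so all lookups have the same answers. The only comparisons whose answers differ are those that inspect site $t$. With the same random bits, the two runs therefore agree unless the run on the staircase inspects site $t$. Since the acceptance probabilities differ by at least $\delta$, the lemma follows. ∎

### 5.2 Recovering the Placement

*Proof of Theorem 2.* Consider first the three degenerate cases. In the first, $M$ is always maximum, and we only test fairness. In the second, $M$ is never fair. In the third, a cut would have the partial bid below it and the partial ask at or above it. Some transaction of their component would then straddle the cut, so $M$ is never maximum.

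Now let the skeleton be non-degenerate. We may assume $c\ge4$. Fix a strategy, and run it on the staircase of a uniformly random placement. Let $T$ be the number of comparisons, and let $X$ be the number of inspected sites in $\{2,\dots,c-2\}$.

Two given orders have equal prices either in all staircases or in none. Thus each comparison has at most two possible answers, and the transcripts form a binary prefix code. The entropy of the transcript is at most $\mathbb E T$.

Write $\mathsf{pos}(K_t)=t$. From the transcript, build a directed graph on the components, with an arc $K\to K'$ whenever a comparison found an ask of $K'$ to be cheaper than a bid of $K$. Every arc satisfies $\mathsf{pos}(K')\le\mathsf{pos}(K)+1$. If a site $t\in\{2,\dots,c-2\}$ is inspected, then the arc $K_{t-1}\to K_t$ is present.

Let $F$ consist of the $c-X$ components whose positions are not among the $X$ inspected sites. For every component $K'$,
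$$\mathsf{pos}(K')=\min_{K\in F}\bigl(\mathsf{pos}(K)+\mathrm{dist}(K,K')\bigr).$$
Indeed, the inequality for arcs shows that each term on the right is at least $\mathsf{pos}(K')$. Equality holds for the last member of $F$ at or before $K'$, which exists because $K_0\in F$.

The placement is therefore determined by the transcript, the set $F$, and the positions of the members of $F$. Taking entropies,
$$\log\,(c-2)!\le\mathbb ET+c+(c-\mathbb EX)\log c.$$
Hence $\mathbb ET\ge\mathbb EX\cdot\log c-O(c)$. After averaging over the random bits, Lemma 2 gives $\mathbb EX\ge\delta(c-3)$, which completes the proof. ∎

## 6 The Trade-off Between Lookups and Comparisons

The last proof charges $\log c$ comparisons to each inspected site. When the pairing is hidden, we show that a site costs twice as much, because its ask and its bid must be located separately. Each lookup pays for locating about one order.

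### 6.1 Staircases with a Hidden Pairing

Let $n=2c+2$ with $c\ge4$. Fix $n$ unit-quantity orders: $c$ traded asks, $c$ traded bids, an untraded bid $b_0$ and an untraded ask $a_c$. A *labeling* names the traded asks $a_0,\dots,a_{c-1}$ and the traded bids $b_1,\dots,b_c$. There are $(c!)^2$ labelings. For each one, set
$$\mathsf{price}(a_t)=4t,\qquad\mathsf{price}(b_t)=4t+3,$$
and let $M$ pair $a_t$ with $b_{t+1}$ for $0\le t<c$.

Each such instance is a staircase, and site $t$ is $\{a_t,b_t\}$. The data initially given to the checker do not depend on the labeling.

**Lemma 3.** *There is an absolute constant $C>0$ such that the following holds. Fix a strategy that makes at most $s$ lookups and an integer $0\le x\le n/2$, and put*
$$T_x=(2x-s)\log n-4s\log\log n-Cn.$$
*On a uniformly random labeling, the probability that the strategy inspects at least $x$ sites and makes at most $T_x$ comparisons is at most $2^{-n}$.*

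We derive the theorem from this lemma before proving the lemma.

*Proof of Theorem 3.* (a) Start with $R=\emptyset$. While fewer than $s$ lookups have been made and the trade graph of $R$ has an isolated vertex, look up a transaction of that vertex and add it to $R$. Each lookup merges two components. At the end, either $s$ merges have occurred or every component has at least two vertices. In both cases there are at most $n-s$ components, and we apply Theorem 1.

(b) We may assume that $n$ is even and at least 10, since this changes the bound by $O(n)$. Fix a strategy and choose a uniformly random labeling. Let $T$ be the number of comparisons and $X$ the number of inspected sites.

By Lemma 3 and a union bound over $x$, we have $T>T_X$ except with probability at most $n2^{-n}$. Also, $T\ge0\ge T_X-n\log n$ always holds. Therefore
$$\mathbb ET\ge(2\,\mathbb EX-s)\log n-4s\log\log n-O(n).$$
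After averaging over the random bits, Lemma 2 gives $2\,\mathbb EX\ge2\delta(c-3)=\delta(n-8)$. This proves the bound. Both the staircases and their flips have unit quantities and distinct limit prices. ∎

### 6.2 Counting the Labelings

The proof of Lemma 3 rests on a statement about posets. Let $\mathrm{ext}(Q)$ be the number of linear extensions of a poset $Q$. Call an element *loose* in a linear extension if no other element within two positions of it is comparable to it in $Q$.

**Lemma 4.** *Let $Q$ be a poset with $N\geq1$ elements, and let $u\ge0$ be an integer. The number of linear extensions of $Q$ with at most $u$ loose elements is at most*
$$\sqrt{300^N\,N^u\,\mathrm{ext}(Q)}.$$

The square root is the source of the factor 2 in Lemma 3. We prove Lemma 4 in the next subsection.

*Proof of Lemma 3.* Queries with known answers can be omitted. So we assume that the strategy compares only distinct orders and never compares the same pair twice. We also assume that each lookup reveals a new pair $(a_t,b_{t+1})$.

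If $T_x<0$, there is nothing to prove. Otherwise put $T=\lfloor T_x\rfloor$, and note that $T\le n\log n$. Call a labeling *good* if its run inspects at least $x$ sites and makes at most $T$ comparisons. We count the good labelings in four steps.

**Step 1: Make the revealed pairs consecutive.** Let $\pi$ be a good labeling, and let $R$ be the set of pairs revealed in its run. Define an arrangement $\sigma(\pi)$ of all $n$ orders by listing the following, for $t=0,\dots,c$:

1. the ask $a_t$;
2. the bid $b_{t+1}$, if $t<c$ and $(a_t,b_{t+1})\in R$;
3. the bid $b_t$, if it belongs to no pair of $R$.

We can recover $\pi$ from $\sigma(\pi)$ and $R$. The asks appear in their original sequence. The index of a bid is determined by the last ask before it and by whether the bid belongs to a pair of $R$.

The arrangement $\sigma(\pi)$ differs from the arrangement by price only in that a revealed bid $b_{t+1}$ now precedes $a_{t+1}$, and possibly $b_t$. So at most $2s$ pairs are inverted. Let $I(\pi)\subseteq\{1,\dots,T\}$ be the set of indices $i$ such that the $i$-th comparison is made on an inverted pair. Then $|I(\pi)|\le2s$. Writing $\lambda=\log n$, the number of possible sets $I(\pi)$ is at most
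$$\sum_{i\le2s}\binom Ti\le\lambda^{2s}\Bigl(1+\frac1\lambda\Bigr)^T\le(\log n)^{2s}e^n.\tag{2}$$

**Step 2: Associate a poset with each transcript.** Fix one such set $I$. Let $\mathcal T$ be the set of transcripts of the good labelings with $I(\pi)=I$. Since the strategy is deterministic, a transcript can be recovered from its comparison answers and its lookup answers, even after these two strings are padded to lengths $T$ and $s$. Hence
$$|\mathcal T|\le2^Tn^s.\tag{3}$$

For $\tau\in\mathcal T$, let $E_\tau$ be the set of *all* arrangements of the $n$ orders that have the following two properties.

- In each pair revealed in $\tau$, the bid immediately follows the ask.
- The arrangement agrees with the answer to the $i$-th comparison of $\tau$ exactly when $i\notin I$.

These arrangements need not come from staircases. If a good labeling $\pi$ has transcript $\tau$ and $I(\pi)=I$, then $\sigma(\pi)\in E_\tau$.

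The sets $E_\tau$ are pairwise disjoint. Indeed, two distinct transcripts first differ in their answers to a common query. If that query is a comparison, they require opposite relative positions for two orders. If it is a lookup, they require different neighbors on the same side of one order.

Glue each revealed pair of $\tau$ into one *item*, and let each remaining order be an item by itself. A comparison inside an item imposes no further condition, because a revealed pair is not inverted. Each comparison between different items requires one of them to precede the other. As $E_\tau$ is nonempty, these requirements generate a poset $Q_\tau$ on the items. Its linear extensions correspond bijectively to $E_\tau$. By disjointness,
$$\sum_{\tau\in\mathcal T}\mathrm{ext}(Q_\tau)\le n!.\tag{4}$$

**Step 3: Bound the number of loose items.** Let $\pi$ be good, with transcript $\tau$ and $I(\pi)=I$. Suppose that site $t$ is inspected. Then $a_t$ and $b_t$ lie in different items, which are comparable in $Q_\tau$.

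If $b_t$ is not revealed, these two items are adjacent in $\sigma(\pi)$. If it is revealed, the only item that can lie between them is $\{b_{t-1}\}$. In either case, neither item is loose.

The orders of the inspected sites occupy at least $2x-|R|$ of the $n-|R|$ items. So $\sigma(\pi)$, viewed as a linear extension of $Q_\tau$, has at most $n-2x$ loose items.

**Step 4: Add up.** The transcript determines $R$, so different labelings with the same transcript give different linear extensions. We apply Lemma 4, then the Cauchy–Schwarz inequality with (3) and (4). The number of good labelings with $I(\pi)=I$ is at most
$$\sum_{\tau\in\mathcal T}\sqrt{300^n\,n^{n-2x}\,\mathrm{ext}(Q_\tau)}
\le\sqrt{300^n\,n^{n-2x}\cdot2^Tn^s\cdot n!}
\le n^n\sqrt{300^n\,2^T\,n^{s-2x}}.$$

Multiply by (2) and divide by the number of labelings, which is $(c!)^2\ge n^n2^{-O(n)}$. For an absolute constant $C_0>0$, independent of $C$, the probability that a labeling is good is at most
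$$2^{C_0n}(\log n)^{2s}\sqrt{2^T\,n^{s-2x}}\le2^{C_0n-Cn/2}.$$
Taking $C=2C_0+2$ completes the proof. ∎

**Remark.** The term $4s\log\log n$ comes only from the choice of $I$ in (2). We do not know whether it can be removed.

### 6.3 An Inequality for Linear Extensions

It remains to prove Lemma 4. We use the following result of Stanley [10].

Let $Q$ have $N$ elements. Its *order polytope* $\mathcal O$ consists of the points $z\in[0,1]^Q$ with $z_v\le z_w$ whenever $v<w$ in $Q$. Its *chain polytope* $\mathcal C$ consists of the nonnegative points whose coordinates sum to at most 1 along every chain. Both have volume $\mathrm{ext}(Q)/N!$. Moreover, the map
$$\varphi(z)_v=z_v-\max_{w<v}z_w\qquad(\max\emptyset=0)$$
is a piecewise-linear, volume-preserving bijection from $\mathcal O$ to $\mathcal C$.

The dual poset has the same chain polytope. Applying Stanley's result to it, at the point $1-z$, shows that
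$$\psi(z)_v=\min_{w>v}z_w-z_v\qquad(\min\emptyset=1)$$
is also a volume-preserving bijection from $\mathcal O$ to $\mathcal C$. The proof uses both maps at once.

*Proof of Lemma 4.* Let $g$ be the number of linear extensions being counted. If $u\ge N$, the bound follows from $g\le\mathrm{ext}(Q)\le N^N$. So assume $u<N$.

For each counted extension, we can choose disjoint sets $U,W\subseteq Q$ with $|U|+|W|=N-u$ such that

- every $v\in U$ has an element $w<v$ within two positions of it, and
- every $v\in W$ has an element $w>v$ within two positions of it.

There are at most $3^N$ pairs $(U,W)$. Fix one that is chosen for $g'\ge g/3^N$ extensions.

Regard each of these $g'$ extensions as a bijection $\sigma:Q\to\{1,\dots,N\}$. Associate with it the open box in which coordinate $v$ ranges over $((\sigma(v)-1)/N,\ \sigma(v)/N)$. These boxes are disjoint and lie in $\mathcal O$. Their union $Z$ has volume $g'N^{-N}$, and so do $\varphi(Z)$ and $\psi(Z)$.

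Every $\xi\in\varphi(Z)$ has $\xi_v\le3/N$ for $v\in U$. Every $\eta\in\psi(Z)$ has $\eta_v\le3/N$ for $v\in W$. Consider the map
$$(\xi,\eta)\longmapsto\bigl(\min(\xi,\eta),\ \max(\xi,\eta)\bigr)$$
on $\varphi(Z)\times\psi(Z)$, where minima and maxima are taken coordinatewise. (This step is a crude form of Daykin's lattice inequality [3].)

The minimum lies in $[0,1]^Q$ and is at most $3/N$ on $U\cup W$. It therefore lies in a fixed box of volume at most $(3/N)^{N-u}$. The maximum is at most $\xi+\eta$ in each coordinate, so it lies in $2\mathcal C$, which has volume $2^N\mathrm{ext}(Q)/N!$.

Split the domain into $2^N$ parts according to the set $\{v:\xi_v\le\eta_v\}$. On each part, the map just permutes coordinates and so preserves volume. It follows that
$$\bigl(g'N^{-N}\bigr)^2\le2^N\cdot\Bigl(\frac3N\Bigr)^{N-u}\cdot2^N\,\frac{\mathrm{ext}(Q)}{N!}.$$
Using $N^N\le e^NN!$, we get $g'^2\le(12e)^NN^u\,\mathrm{ext}(Q)$. Finally, $g^2\le9^Ng'^2$ and $108e<300$. ∎

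## 7 Consequences for Exchanges and Regulators

### 7.1 Optimality of the Maximum Matching Algorithm

With merge sort, the two initial sorts of $\mathsf{MM}$ use at most $n\log n$ comparisons in total. Its final fairness step sorts the asks and the transactions, but both lists are already monotone, so these sorts need at most a reversal. All remaining steps use $O(n)$ comparisons. Thus $\mathsf{MM}$ can be implemented with $n\log n+O(n)$ comparisons.

*Proof of Theorem 4.* Use the order-domain of a uniformly random labeling from Section 6.1. Pairing $a_t$ with $b_t$ for every $t$ trades all the orders. This is the only pairing that does so: $b_0$ can trade only with $a_0$, then $b_1$ only with $a_1$, and so on.

Fix the random bits of the algorithm. Whenever it outputs $n/2$ pairs, let it also compare the two orders in each pair. A successful run then inspects all $n/2$ sites, with no lookups and at most $n\log n-(C'-1/2)n$ comparisons. Take $C'=C+1$ and apply Lemma 3 with $s=0$ and $x=n/2$. ∎

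Computing only the maximum volume without error also needs $n\log n-O(n)$ comparisons. Indeed, the volume and a fairness test give a checker without lookups, to which Theorem 3 applies.

### 7.2 Markets with Few Sellers

*Proof of Theorem 5.* Let $k\ge2$, $r=\lceil\log k\rceil$ and $n=kr+k+4$. There are asks $a_0,\dots,a_{k+1}$, with $\mathsf{price}(a_t)=tn$. The first and last have quantity 1, and the others have quantity $r$.

All bids have quantity 1. There is a bottom bid of price 1, a top bid of price $(k+1)n+1$, and $kr$ *movable* bids numbered $1,\dots,kr$. In this proof, site $t$ is the price range $[tn,(t+1)n)$. A placement assigns $r$ movable bids to each of the sites $1,\dots,k$, and bid $j$ in site $t$ gets price $tn+j$.

The bottom bid and $a_{k+1}$ have total zero, and every other order is fully traded. To realize these totals, choose one bid in each site $t\in\{1,\dots,k\}$ and match it with $a_{t-1}$. Match the other bids of site $t$ with $a_t$, and match the top bid with $a_k$. This matching has volume $kr+1$. It is not maximum, since trading within sites gives volume $kr+2$.

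Consider a movable bid $j$ in site $t$, and let it be the chosen bid of that site. A checker without lookups cannot see this choice. Now lower the price of $j$ to $tn-1$. The matching remains valid and fair, and $tn$ becomes a cut, so the instance becomes correct. Our family consists of all these instances, before and after such a change.

The change affects only comparisons between $j$ and a cheaper order of its original site. Let $Y$ be the set of movable bids for which the run on the unchanged instance makes such a comparison. As in Lemma 2, each $j$ lies in $Y$ with probability at least $\delta$. Hence $\mathbb E|Y|\ge\delta kr$.

Fix a strategy and choose a uniformly random placement. The site of a bid $j\in Y$ is the largest site of an order that a comparison found to be cheaper than $j$. The relation "found to be cheaper" is acyclic. So the transcript, the set $Y$, and the sites of the movable bids outside $Y$ determine all the sites, by induction along this relation.

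All limit prices are distinct, so the transcript has entropy at most the expected number $\mathbb ET$ of comparisons. Therefore
$$kr\log k-O(n)\le\log\frac{(kr)!}{(r!)^k}\le\mathbb ET+kr+(kr-\mathbb E|Y|)\log k.$$
Averaging over the random bits gives
$$\mathbb ET\ge\delta kr\log k-O(n)\ge\delta n\log n-O(n\log\log n).$$

On the other hand, every instance in the family has at most $n$ transactions and at most $k+1$ components. Since $k\log k=O(n)$, Theorem 1 shows that $\mathsf{Check}$ with $R=M$ makes $O(n)$ comparisons. ∎

**Remark.** Our hard distributions consist of incorrect instances, but a deterministic checker cannot confine the expense to these. If it makes at most $T$ comparisons on every correct instance, it can reject as soon as it would exceed $T$. So, for deterministic checkers, the lower bounds of Theorems 2, 3 and 5 also hold for the worst case over correct instances alone.

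### 7.3 Hints from the Exchange

An exchange could make checking cheap by naming a cut. A much shorter message is already enough. A *checker with an $h$-bit hint* is deterministic, reads the whole trade-book, and receives $h$ additional bits. It must accept each correct instance for some hint, and reject each incorrect instance for every hint. Thus the hint need not be trusted.

**Corollary 6.** *On a non-degenerate skeleton with $c$ components, the optimal worst-case number of comparisons of a checker with an $h$-bit hint lies between*
$$2^{-h}\bigl(c\log c-O(c)\bigr)\qquad\text{and}\qquad2^{-h}c\log c+O(n).$$
*In particular, to check all instances with $O(n)$ comparisons, $\lceil\log\log n\rceil$ bits suffice and $\log\log n-O(1)$ bits are necessary. Here the $O(1)$ depends on the constant in the $O(n)$.*

*Proof.* Trying all $2^h$ hints gives an error-free checker without hints. The lower bound now follows from Theorem 2.

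For the upper bound, split the indices $0,\dots,c$ of the loop in $\mathsf{Check}$ into at most $2^h$ intervals, each with at most $\lceil(c+1)/2^h\rceil$ indices. The hint names an interval $[j_1,j_2]$, and we run the loop only on that interval.

For this we need the unordered set $\{K_1,\dots,K_{j_1}\}$ and, in sorted order, the components of ranks $j_1+1,\dots,\min\{j_2+1,c\}$. Two linear-time selections [1], with ties broken in a fixed way, isolate these two sets. Sorting the second takes at most $(2^{-h}c+2)\log c$ comparisons. Some hint leads to acceptance exactly when $\mathsf{Check}$ accepts.

The final statement follows because $c\le n/2$ always holds, and some non-degenerate skeleton has $c=\lfloor n/2\rfloor-1$. ∎
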